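# Lattice Hardness of Sparsity Pattern Recovery from Gaussian Samples at High SNR

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of noisy linear samples that exhaustive search needs to find the support of a $k$-sparse vector of length $n$ falls as the SNR grows. For thresholding it levels off. We show that if the learning with errors problem is hard, then every polynomial-time estimator has such a floor throughout the range of polynomial SNR. Let the sampling matrix be i.i.d. Gaussian, let the non-zero values come from a fixed finite set of integers up to scale, and let $n^\theta\le k\le n/2$ for some $\theta>0$. With at most $(2-\epsilon)\log\binom nk/\log k$ samples, no polynomial-time estimator asymptotically finds a larger fraction of the support than a random guess. Yet at a large enough polynomial SNR, a small fraction of these samples determines the support exactly. The hardness assumption follows from the worst-case quantum hardness of approximating lattice problems. Under a subexponential version of it, the bound extends to polylogarithmic $k$, where it matches thresholding up to a factor $O(\log\log n)$.

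## 1 Introduction

A basic task in compressed sensing and in variable selection is to locate the $k$ non-zero elements of a vector $\mathbf x\in\mathbb R^n$ from samples

$$y_i=\langle\phi_i,\mathbf x\rangle+w_i,\qquad i=1,\dots,m, \tag{1}$$

where the vectors $\phi_i$ and the errors $w_i$ are independent and Gaussian. The support carries $L=\log\binom nk$ nats of information, and one sample can deliver about $\frac12\log\mathsf{SNR}$ nats.

Exhaustive search makes full use of this. The generalized maximum likelihood (GML) estimator recovers most of the support from about $k+2L/\log\mathsf{SNR}$ samples, and the term $k$ can be dropped if the non-zero values are known [2, 3, 5]. The maximum correlation (MC) estimator is far cheaper to compute, but its sample requirement stops improving once the SNR exceeds a constant. This was found by Fletcher, Rangan and Goyal [4] for perfect recovery and by Reeves and Gastpar [1] for approximate recovery. Reeves and Gastpar interpret it as the price of computational efficiency. This raises the question of whether every efficient estimator must pay such a price.

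The existing evidence concerns restricted classes of algorithms. Gamarnik and Zadik [6] established an overlap gap property that obstructs local search, and Bandeira et al. [7] proved lower bounds for low-degree polynomials. Reductions, which apply to all efficient algorithms, are known for worst-case or specially built matrices [8, 9] and for correlated designs [10, 11].

The closest work is that of Gupte, Vafa and Vaikuntanathan [12], who derive the hardness of sparse regression from lattice problems in two settings. In the first, the design is ill-conditioned. In the second, it is essentially isotropic Gaussian, but the samples are too few to identify the signal, and the task is to find any one of many solutions. To our knowledge, no hardness result based on a worst-case assumption was known for the i.i.d. Gaussian model (1) in a regime where the samples determine the support.

The contribution of this paper is such a result. Assuming that learning with errors (LWE) is hard, we show that for integer-valued signals and $n^\theta\le k\le n/2$, polynomial-time estimators need about $2L/\log k$ samples at every polynomial SNR. With fewer samples they do no better than guessing. The bound also holds for an arbitrary sampling matrix when the signal is sparse in a uniformly random basis. Table 1 places it among the known results.

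| | Number of samples | Source |
|---|---|---|
| Achievable for GML (exhaustive search) | $m>k+(2+\epsilon)L/\log\mathsf{SNR}$ | Proposition 1, cf. [2, 3] |
| Achievable for MC (thresholding) | $m>Ck\log n$ | Fletcher et al. [4] |
| Necessary for any polynomial-time estimator, assuming LWE | $m>(2-\epsilon)L/\log k$ | This paper |

Table 1: Results for $k=n^\theta$ with $0<\theta<1$, $\mathsf{SNR}=n^c$ with $c>0$, a fixed distortion in $(0,1)$, and coefficients from a finite integer alphabet.

The proof replaces the Gaussian matrix by one that no efficient test can tell from it, but that behaves like a matrix of small integers. A sample taken with such a matrix carries only about $\frac12\log k$ nats, however small the noise. The value $2L/\log k$ is accordingly the classical counting bound for coin weighing [19, 20].

The tools for this replacement come from cryptography. Switching to an indistinguishable matrix that loses information is the method of Peikert and Waters [16]. We use it with noise flooding, as in Goldwasser et al. [17]; see also [18]. Converting uniform residues into Gaussian variables is a device from work on continuous LWE and related problems [13, 14, 15]. Our samples are not reduced modulo anything, so we must also account for their integer parts. We do so precisely enough to rule out even partial recovery.

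The result has three limitations.

- It is a factor of order $\log k$ below the conjectured order $k\log(n/k)$. In particular, it gives no bound at a fixed sampling rate $m/n>0$.
- It covers discrete coefficients, and hence worst-case classes such as the bounded class of [1]. It does not cover continuous coefficient distributions.
- It needs an upper bound on the SNR. Some such bound is unavoidable, because lattice basis reduction recovers integer signals efficiently when the noise is exponentially small [21].

## 2 Problem Formulation

### 2.1 Notation

Vectors and matrices are written in boldface, and logarithms are natural. Entropy is $H(\cdot)$, mutual information is $I(\cdot\,;\cdot)$, and $h_b$ is the binary entropy function. Reduction modulo 1 acts entrywise and takes values in $[0,1)$. Parameters may depend on $n$ unless they are called fixed, and limits are taken as $n\to\infty$. Throughout, $k\le n/2$ and $L=\log\binom nk$, so that

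$$k\log 2\le k\log(n/k)\le L\le k\log(en/k). \tag{2}$$

### 2.2 Sampling and Distortion

The support $K$ is uniform over the subsets of $\{1,\dots,n\}$ of size $k$. Fix a distribution on a finite set $\mathcal S$ of non-zero integers, and let $s_{\max}$ be the largest magnitude in $\mathcal S$. Let $S_1,\dots,S_n$ be i.i.d. from this distribution and independent of $K$. The signal is

$$\mathbf X=b\mathbf Z,\qquad Z_j=S_j\mathbf 1(j\in K),$$

where $b>0$ is a scale factor. Equal coefficients and random signs are the main examples. We observe

$$\mathbf Y=\mathbf A\mathbf X+\mathbf W, \tag{3}$$

where $\mathbf A$ is $m\times n$ with i.i.d. $\mathcal N(0,1/n)$ entries, $\mathbf W\sim\mathcal N(0,\mathbf I_m)$, and $\mathbf A,\mathbf X,\mathbf W$ are independent. The per-sample SNR is

$$\mathsf{SNR}=\frac1n\mathbb E\|\mathbf X\|^2=\frac{kb^2\,\mathbb ES_1^2}{n}.$$

An estimate of the support is a set $\hat K$ of size $k$, and its distortion is $D=|K\setminus\hat K|/k$. The restriction on the size loses nothing: padding or trimming a set to size $k$ does not increase the larger of its two error counts, which is the distortion used in [1]. A random guess has expected distortion $1-k/n$. For fixed $\gamma\in(0,1)$ we write

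$$P_\gamma(f)=\mathbb P\big(D\le 1-k/n-\gamma\big)$$

for the probability that an estimator $f$ beats guessing by the margin $\gamma$.

A lower bound for equal coefficients is also a lower bound for the worst case over any class that contains a constant coefficient vector. One such class is the class $B\le s_i^2\le C$ of [1].

### 2.3 Estimators

An estimator is a possibly randomized function of $(\mathbf A,\mathbf Y)$, and it may depend on all parameters of the model. We compare with three particular estimators.

- The MC estimator selects the $k$ entries of $\mathbf A^T\mathbf Y$ of largest magnitude.
- The GML estimator selects the $k$ columns of $\mathbf A$ whose span is closest to $\mathbf Y$.
- The ML estimator minimizes $\|\mathbf Y-\mathbf A\mathbf x\|$ over vectors with exactly $k$ non-zero entries, all in $b\mathcal S$.

Running time means the size of a randomized circuit that reads its real inputs in fixed-point form. As is customary for LWE, we describe reductions in real arithmetic. The numbers handed to the estimator have densities at most $\mathrm{poly}(n)/\beta$, with $\beta$ as below, so carrying polynomially many digits changes the outcome with exponentially small probability.

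### 2.4 Learning with Errors

Let $d\ge1$ and $q\ge2$ be integers, let $0<\beta\le1$, and draw a secret $\mathbf r$ uniformly from $\mathbb Z_q^d$. An *LWE sample* is a pair

$$\big(\mathbf c,\ \langle\mathbf r,\mathbf c\rangle/q+e \bmod 1\big),$$

where $\mathbf c$ is uniform on $\mathbb Z_q^d$ and $e\sim\mathcal N(0,\beta^2)$. Different samples share the secret and are otherwise independent.

The *advantage* of a test is the absolute difference between its acceptance probabilities on LWE samples and on uniform samples from $\mathbb Z_q^d\times[0,1)$. Let $\mathrm{Adv}(d,q,\beta;t)$ be the largest advantage of a test with running time $t$.

**Assumption 1 (Polynomial LWE).** For all fixed integers $a,c\ge1$,
$$d^c\,\mathrm{Adv}(d,d^{a+1},d^{-a};d^c)\to0\qquad\text{as }d\to\infty.$$

This assumption follows from worst-case hardness. Regev [24] and Peikert, Regev and Stephens-Davidowitz [25] showed the following for $\beta q\ge\sqrt d$. A polynomial-time test with inverse-polynomial advantage yields a polynomial-time quantum algorithm that approximates the shortest independent vectors problem, on every lattice of dimension $d$, within a factor $\tilde O(d/\beta)$. Thus Assumption 1 holds unless polynomial-size quantum circuits achieve a polynomial approximation factor in infinitely many dimensions.

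For very sparse signals we use a common stronger assumption.

**Assumption 2 (Subexponential LWE).** There is $\kappa\in(0,1)$ such that, for all large $d$ and $M=\lceil\exp(d^\kappa)\rceil$,
$$\mathrm{Adv}(d,M^2,1/M;M)\le1/M.$$

## 3 Results

Our main result is unconditional. It converts any estimator that beats guessing into a test for LWE.

**Theorem 1.** *Fix $\epsilon,\gamma\in(0,1)$. In the model of Section 2.2, suppose that $\log n\le k\le n/2$ and*

$$m\le(2-\epsilon)\frac{L}{\log k}. \tag{4}$$

*Let $d,q,\beta$ satisfy*

$$d\log q=o(L)\qquad\text{and}\qquad m\beta^2\,\mathsf{SNR}\to0. \tag{5}$$

*Then every estimator $f$ with running time $t$ obeys*

$$P_\gamma(f)\le m\,\mathrm{Adv}(d,q,\beta;t')+o(1), \tag{6}$$

*where $t'$ is a fixed polynomial in $t$, $n$ and $\log(q/\beta)$.*

Note that the SNR is absent from (4). It only affects which LWE parameters are needed.

Matrices designed for a known sparsity basis can allow efficient estimators to benefit from high SNR [22, 23]. Our next result shows that the bound (4) cannot be avoided by a matrix chosen without regard to the basis.

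**Theorem 2 (Arbitrary Matrix, Random Basis).** *Let $\mathbf\Phi$ be any $m\times n$ matrix with $\mathrm{tr}(\mathbf\Phi\mathbf\Phi^T)\le m$. Let $\mathbf A=\mathbf\Phi\mathbf O$, where $\mathbf O$ is a uniformly random orthogonal matrix that is revealed to the estimator. Then Theorem 1 remains true if the second condition in (5) is replaced by $m^2\beta^2\,\mathsf{SNR}\to0$.*

The following corollaries hold both for the Gaussian matrix and for the matrices of Theorem 2.

**Corollary 1 (Polynomial Sparsity).** *Suppose that Assumption 1 holds, and fix $\theta,c>0$. If $n^\theta\le k\le n/2$, $\mathsf{SNR}\le n^c$ and (4) holds, then $P_\gamma(f)\to0$ for every polynomial-time estimator $f$ and every fixed $\gamma$.*

**Corollary 2 (Very Sparse Signals).** *Suppose that Assumption 2 holds. Then there is a constant $a>0$ with the following property. If $(\log n)^{1/a}\le k\le n/2$, $\mathsf{SNR}\le\exp(k^a)$ and (4) holds, then $P_\gamma(f)\to0$ for every estimator $f$ with running time at most $\exp(k^a)$ and every fixed $\gamma$.*

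The same obstruction applies to estimating the signal itself.

**Corollary 3.** *In the setting of Corollary 1 or 2, suppose also that $k=o(n)$. Any estimator with the stated running time that outputs a unit vector $\hat{\mathbf X}$ satisfies $\langle\hat{\mathbf X},\mathbf X\rangle/\|\mathbf X\|\to0$ in probability.*

To see that these failures are computational, we record two union bounds of a standard type [2, 3].

**Proposition 1.** *Let $\alpha\in[0,1)$ and $v=\max(\alpha k,1)\,b^2/n$. The ML estimator satisfies*

$$\mathbb P(D>\alpha)\le|\mathcal S|^ke^L(1+v/2)^{-m/2}. \tag{7}$$

*If $m>k$, then for arbitrary real coefficients of magnitude at least $b$, the GML estimator satisfies*

$$\mathbb P(D>\alpha)\le\frac2{m-k}+e^L\Big(\frac{2e}{1+v}\Big)^{(m-k)/2}. \tag{8}$$

Both bounds refer to the Gaussian matrix. For fixed $\alpha>0$, the quantity $v$ is proportional to $\mathsf{SNR}$. For perfect recovery it is proportional to $\mathsf{SNR}/k$.

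## 4 Illustration of Results

We first take $k=\lfloor n^\theta\rfloor$ with $0<\theta<1$, $\mathsf{SNR}=n^c$, and a fixed distortion in $(0,1)$. Then $L=(1-\theta+o(1))k\log n$. In terms of the ratio $m/k$:

- ML succeeds above $2(1-\theta)/c$.
- GML succeeds above $1+2(1-\theta)/c$.
- Under Assumption 1, every polynomial-time estimator fails below $2(1-\theta)/\theta$.

A gap opens as soon as $c>\theta$, and its ratio $c/\theta$ is unbounded. For $\theta<2/3$ and large $c$, even GML, which knows nothing about the coefficients, outperforms every efficient estimator. Table 2 gives some values.

| $\theta$ | Sufficient for ML | Sufficient for GML | Necessary in polynomial time |
|---|---|---|---|
| $1/2$ | 0.25 | 1.25 | 2 |
| $1/4$ | 0.375 | 1.375 | 6 |
| $1/10$ | 0.45 | 1.45 | 18 |
| $1/100$ | 0.495 | 1.495 | 198 |

Table 2: Limiting values of $m/k$ for $\mathsf{SNR}=n^4$. The last column uses Assumption 1 and is the same for every polynomial SNR.

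Letting $\theta\to0$ shows that, under Assumption 1, there is no absolute constant $C$ for which $Ck$ Gaussian samples always permit polynomial-time recovery at polynomial SNR. In this sense the factor $\log(n/k)$ of compressed sensing cannot be replaced by a constant.

Next we take $k=\lceil(\log n)^C\rceil$ with $C\ge1/a$ and $1\le\mathsf{SNR}\le\mathrm{poly}(n)$, increasing $C$ if necessary. Under Assumption 2, polynomial-time estimators need

$$m\ge\Big(\frac2C-o(1)\Big)\frac{k\log n}{\log\log n}.$$

The MC estimator succeeds with $O(k\log n)$ samples [4]. It is therefore within a factor $O(\log\log n)$ of the best polynomial-time estimator, even at an SNR where GML needs only $1.01k$ samples.

Finally, we take $k=\lfloor\Omega n\rfloor$ with $0<\Omega\le1/2$, equal coefficients and $\mathsf{SNR}=n^c$. About $2h_b(\Omega)n/(c\log n)$ samples suffice for ML. Under Assumption 1, polynomial-time estimators need about $2h_b(\Omega)n/\log n$ samples to beat guessing, for every $c$.

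## 5 Proofs

Sections 5.1–5.4 use the hypotheses of Theorem 1, with $n$ large. Since $k\ge\log n$, we have $k\to\infty$ and $L\le k\log n\le k^2$. Hence (4) gives

$$m\le k^2,\qquad m\log\log k=o(L),\qquad m=o(n). \tag{9}$$

Set $\sigma^2=\log k$ and $\delta=k^{-10}$.

### 5.1 Gaussian Variables with a Prescribed Fractional Part

**Lemma 1.** *There is an efficient randomized procedure that maps $u\in[0,1)$ to a pair $(g,\tilde g)$ with the following properties.*

1. *If $u$ is uniform, then $g\sim\mathcal N(0,\sigma^2)$.*
2. *For every $u$, $\mathbb P(g\ne\tilde g)\le\delta$.*
3. *For every $u$, the variable $\tilde g$ lies in $u+\mathbb Z$ and satisfies*
$$|\mathbb E\tilde g|\le1/k,\qquad\mathbb E\tilde g^2\le2\sigma^2,\qquad\max_y\mathbb P(\tilde g=y)\le1/2.$$

*Proof.* Let $\varphi$ be the density of $\mathcal N(0,\sigma^2)$. By Poisson summation,

$$p(u):=\sum_{j\in\mathbb Z}\varphi(u+j)=1+2\sum_{\ell\ge1}k^{-2\pi^2\ell^2}\cos(2\pi\ell u).$$

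Since $2\pi^2>19$, the functions $|p-1|$, $|p'|$ and $|p''|$ are all at most $\delta$.

Let $\tilde g=u+j$ with probability $\varphi(u+j)/p(u)$. Independently, with probability $1-\delta$ set $g=\tilde g$, and otherwise draw $g$ from

$$\psi(y)=\frac{\varphi(y)}\delta\Big(1-\frac{1-\delta}{p(y)}\Big).$$

We have $\int\varphi/p=1$ and $0\le\psi\le2\varphi$. Thus $\psi$ is a density and can be sampled by rejection. Property 2 is immediate.

If $u$ is uniform, then $\tilde g$ has density $\varphi/p$. So $g$ has density $(1-\delta)\varphi/p+\delta\psi=\varphi$, which is property 1.

For property 3, sum the identities $y\varphi=-\sigma^2\varphi'$ and $y^2\varphi=\sigma^2\varphi+\sigma^4\varphi''$ over $y\in u+\mathbb Z$. This gives

$$\mathbb E\tilde g=-\sigma^2\frac{p'(u)}{p(u)},\qquad\mathbb E\tilde g^2=\sigma^2+\sigma^4\frac{p''(u)}{p(u)},$$

and the moment bounds follow. Every atom has mass at most $\varphi(0)/(1-\delta)\le1/2$. ∎

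### 5.2 A Matrix That Loses Information

Given a matrix $\mathbf U\in[0,1)^{m\times n}$, define the following experiment. Apply Lemma 1 independently to each entry to obtain matrices $\mathbf G$ and $\tilde{\mathbf G}$. Set $\mathbf A=\mathbf G/(\sigma\sqrt n)$, draw $\mathbf X$ and $\mathbf W$ as in Section 2.2, and form

$$\mathbf Y=\mathbf A\mathbf X+\mathbf W=\lambda\mathbf G\mathbf Z+\mathbf W,\qquad\lambda=\frac b{\sigma\sqrt n}.$$

When $\mathbf U$ is uniform, this is exactly the model (3).

In this subsection and the next we study the *structured experiment*, in which

$$\mathbf U=\mathbf R\mathbf C/q+\mathbf E\bmod1. \tag{10}$$

Here $\mathbf R$ is $m\times d$ and $\mathbf C$ is $d\times n$, both with entries uniform on $\{0,\dots,q-1\}$, and $\mathbf E$ has $\mathcal N(0,\beta^2)$ entries. All these entries are independent. Define

$$\mathbf B=\tilde{\mathbf G}-\mathbf E,\qquad\mathbf V=\mathbf B\mathbf Z,\qquad\mathbf Y^*=\lambda\mathbf V+\mathbf W.$$

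By construction, $\mathbf B-\mathbf R\mathbf C/q$ is an integer matrix. Let

$$\mathcal F=(\mathbf R,\mathbf C,\mathbf E,\mathbf G,\tilde{\mathbf G},S_1,\dots,S_n).$$

Then $\mathcal F$, $K$ and $\mathbf W$ are independent. Given $\mathcal F$, the vector $\mathbf V$ is a function of $K$, and so it is discrete.

We first show that the sampling noise hides the contribution of $\mathbf E$.

**Lemma 2.** *The total variation distance between the laws of $(\mathcal F,K,\mathbf Y)$ and $(\mathcal F,K,\mathbf Y^*)$ tends to zero.*

*Proof.* Outside an event of probability at most $mk\delta$, the matrices $\mathbf G$ and $\tilde{\mathbf G}$ agree on the columns in $K$. In that case, given $(\mathcal F,K)$, the vectors $\mathbf Y$ and $\mathbf Y^*$ are Gaussian with identity covariance, and their means differ by $\lambda\mathbf E\mathbf Z$. The distance between two such laws is at most $\frac12\lambda\|\mathbf E\mathbf Z\|$.

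Since $\lambda^2\,\mathbb E\|\mathbf E\mathbf Z\|^2=m\beta^2\,\mathsf{SNR}/\sigma^2$, the total distance is at most

$$mk\delta+\frac{\beta\sqrt{m\,\mathsf{SNR}}}{2\sigma}.$$

This tends to zero by (5) and (9). ∎

The next lemma bounds the information in the samples, independently of the SNR.

**Lemma 3.** $H(\mathbf V\mid\mathcal F)\le\frac m2\log k+o(L)$.

*Proof.* Let $\mathbf h=\mathbf C\mathbf Z\bmod q$. Since $\mathbf Z$ is an integer vector,

$$\mathbf V\equiv\mathbf R\mathbf h/q\pmod1.$$

Thus, given $\mathcal F$, the fractional parts of all $m$ coordinates are determined by $\mathbf h$, which takes at most $q^d$ values. Hence

$$H(\mathbf V\mid\mathcal F)\le d\log q+\sum_{i=1}^mH(\lfloor V_i\rfloor).$$

Given $\mathbf U$ and $\mathbf Z$, the entries of $\tilde{\mathbf G}$ are independent, so Lemma 1 gives

$$\mathbb E(\tilde{\mathbf G}\mathbf Z)_i^2\le s_{\max}^2(2\sigma^2k+1).$$

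Also $\mathbb E(\mathbf E\mathbf Z)_i^2\le s_{\max}^2k$. Therefore $\mathbb E\lfloor V_i\rfloor^2=O(k\log k)$.

An integer random variable with second moment $w$ has entropy at most $\frac12\log\big(2\pi e(w+\frac1{12})\big)$. It follows that

$$H(\mathbf V\mid\mathcal F)\le d\log q+\frac m2\big(\log k+\log\log k+O(1)\big).$$

Now apply (5) and (9). ∎

### 5.3 Failure of All Estimators in the Structured Experiment

Lemma 3 shows that the samples carry less information than the support. To rule out partial recovery, we show that they say almost nothing about any small block of coordinates.

Let $J=\lceil2/\epsilon\rceil$. Partition $\{1,\dots,n\}$ into $J$ fixed blocks whose sizes differ by at most one. By (4),

$$\frac m2\log k\le\Big(1-\frac1J\Big)L. \tag{11}$$

For a block $T$, write $K_T=K\cap T$.

**Lemma 4.** *For every block $T$, we have $H(\mathbf V\mid\mathcal F,K_T)\ge\frac m2\log k-o(L)$.*

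*Proof.* Call a set $\tau\subseteq T$ typical if $\big||\tau|-k/J\big|\le k^{2/3}$. By Chebyshev's inequality, $K_T$ is typical with probability $1-o(1)$. Fix a typical $\tau$ and condition on $K_T=\tau$. All estimates below are uniform in $\tau$.

Let $K'$ be an independent draw from the conditional law of $K$. Form $\mathbf Z'$ from $K'$ with the same $S_1,\dots,S_n$, and set $\mathbf V'=\mathbf B\mathbf Z'$. Shannon entropy is at least collision entropy. Together with Jensen's inequality over $\mathcal F$, this gives

$$H(\mathbf V\mid\mathcal F,K_T=\tau)\ge-\log\mathbb P(\mathbf V=\mathbf V'\mid K_T=\tau). \tag{12}$$

Put $\ell_0=\lceil k/\log k\rceil$. We split the probability according to the size of $\ell=|K\setminus K'|$.

*Distant pairs.* Suppose that $\ell>\ell_0$, and condition further on $\mathbf R,\mathbf C,\mathbf E,\mathbf Z,\mathbf Z'$. The entries of $\mathbf B$ are then independent. Each coordinate of $\mathbf B(\mathbf Z-\mathbf Z')$ is a sum of $2\ell$ independent variables. Each of these is supported on a translate of $\mathbb Z$ and has no atom larger than $1/2$.

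The Kolmogorov–Rogozin inequality [26] states that if independent variables on translates of $\mathbb Z$ have largest atoms $p_j$, then the largest atom of their sum is at most $c_0\big(\sum_j(1-p_j)\big)^{-1/2}$, where $c_0$ is an absolute constant. So each coordinate vanishes with probability at most $c_0/\sqrt\ell$. The $m$ coordinates are independent. By (9), the contribution of distant pairs is at most

$$(c_0^2/\ell_0)^{m/2}\le\exp\Big(-\frac m2\log k+o(L)\Big). \tag{13}$$

*Close pairs.* For given $K$, the number of sets $K'$ with $\ell\le\ell_0$ is at most

$$(ek/\ell_0)^{\ell_0}(en/\ell_0)^{\ell_0}=\exp\Big(\ell_0\log\frac nk+2\ell_0\log\frac{ek}{\ell_0}\Big)=e^{o(L)},$$

where the last step uses (2).

The set $K'$ is uniform over $\binom{n'}{k'}$ possibilities, where $n'=n-|T|$ and $k'=k-|\tau|$. Both $n'/n$ and $k'/k$ tend to $1-1/J$. Stirling's formula gives $\log\binom Nj=Nh_b(j/N)+O(\log 2j)$. Moreover, $h_b((1+o(1))y)=(1+o(1))h_b(y)$ uniformly for $0<y\le1/2$. Hence

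$$\log\binom{n'}{k'}=(1-1/J)L+o(L).$$

By (11), the contribution of close pairs also obeys the bound (13).

Thus the right side of (12) is at least $\frac m2\log k-o(L)$. Finally, average over $\tau$. Atypical sets contribute a nonnegative amount, and omitting them loses only $o(L)$ because $\frac m2\log k\le L$. ∎

**Lemma 5.** *In the structured experiment, $\mathbb P(D\le1-k/n-\gamma)\to0$ uniformly over all estimators, whatever their running time.*

*Proof.* By Lemma 2, it suffices to consider $\hat K=f(\mathbf A,\mathbf Y^*)$. This is a randomized function of $(\mathcal F,\mathbf V)$. Since $K$ is independent of $\mathcal F$, Lemmas 3 and 4 give, for every block $T$,

$$I(K_T;\hat K)\le I(K_T;\mathbf V\mid\mathcal F)=H(\mathbf V\mid\mathcal F)-H(\mathbf V\mid\mathcal F,K_T)=o(L). \tag{14}$$

Let $\eta=\gamma/J$, and consider the event

$$\mathcal E_T=\Big\{|K_T\cap\hat K|\ge\frac kn|T\cap\hat K|+\eta k\Big\}.$$

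Let $\mathbb Q$ be the product of the marginal laws of $K_T$ and $\hat K$. Under $\mathbb Q$ and given $\hat K$, the variable $|K_T\cap\hat K|$ is hypergeometric with mean $\mu=\frac kn|T\cap\hat K|\le k^2/n$.

Hypergeometric variables obey the Chernoff bound [27]. The probability of exceeding the mean by at least $y$ is therefore at most

$$\exp\big(y-(\mu+y)\log(1+y/\mu)\big)\le\exp\Big(-\frac y2\log(1+y/\mu)\Big),$$

and it is zero if $\mu=0$. Take $y=\eta k$. By concavity, $\log(1+\eta n/k)\ge\eta\log(1+n/k)$, and (2) gives $L\le2k\log(1+n/k)$. Hence

$$\mathbb Q(\mathcal E_T)\le\exp(-\eta^2L/4).$$

The data processing inequality for relative entropy, together with (14), now gives

$$\mathbb P(\mathcal E_T)\le\frac{I(K_T;\hat K)+\log2}{\eta^2L/4}\to0.$$

If none of the $J$ events $\mathcal E_T$ occurs, then summing over the blocks gives $|K\cap\hat K|<k^2/n+\gamma k$. This means that $D>1-k/n-\gamma$. ∎

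### 5.4 Proof of Theorem 1

For $0\le i\le m$, run the experiment of Section 5.2 with the first $i$ rows of $\mathbf U$ taken from (10) and the remaining rows uniform. Let $p_i$ be the probability that $f$ achieves $D\le1-k/n-\gamma$. Then $p_0=P_\gamma(f)$ by Lemma 1, and $p_m=o(1)$ by Lemma 5.

We construct a test that receives $n$ pairs $(\mathbf c_j,u_j)$ and proceeds as follows.

1. Let $\mathbf C$ have columns $\mathbf c_1,\dots,\mathbf c_n$, and choose $i$ uniformly from $\{1,\dots,m\}$.
2. Generate rows $1,\dots,i-1$ of $\mathbf U$ as in (10), with fresh secrets and errors. Use $(u_1,\dots,u_n)$ as row $i$, and make the remaining rows uniform.
3. Run the experiment on $\mathbf U$, apply $f$, and accept if $D\le1-k/n-\gamma$.

The test draws $K$ itself, so it can evaluate $D$. Given $i$, it accepts with probability $p_i$ on LWE samples and with probability $p_{i-1}$ on uniform samples. Its advantage is therefore $|p_0-p_m|/m$. Its running time is polynomial in $t$, $n$ and $\log(q/\beta)$. This proves (6). ∎

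### 5.5 Proof of Theorem 2

We convert an estimator for $\mathbf\Phi\mathbf O$ into one for the Gaussian matrix. Write $\mathbf\Phi=\mathbf N\mathbf Q_0$, where $\mathbf Q_0$ has $m$ orthonormal rows and $\|\mathbf N\|\le\sqrt m$. Suppose that we are given a Gaussian instance

$$\mathbf Y'=\mathbf A'(2\sqrt m\,\mathbf X)+\mathbf W',$$

whose SNR is $4m\,\mathsf{SNR}$.

The matrix $\mathbf Q=(\mathbf A'\mathbf A'^T)^{-1/2}\mathbf A'$ is uniform among matrices with $m$ orthonormal rows. Draw $\mathbf O$ uniformly among orthogonal matrices with $\mathbf Q_0\mathbf O=\mathbf Q$. Then $\mathbf O$ is uniform on the orthogonal group, and

$$\mathbf\Phi\mathbf O=2\sqrt m\,\mathbf M\mathbf A',\qquad\mathbf M=\frac{\mathbf N(\mathbf A'\mathbf A'^T)^{-1/2}}{2\sqrt m}.$$

Since $m=o(n)$, the smallest singular value of $\mathbf A'$ is at least $1/2$ with probability $1-o(1)$ [28]. On that event $\|\mathbf M\|\le1$. Add to $\mathbf M\mathbf Y'$ an independent centered Gaussian vector with covariance $\mathbf I-\mathbf M\mathbf M^T$. The result is $\mathbf\Phi\mathbf O\mathbf X$ plus independent standard Gaussian noise, and we pass it to the given estimator together with $\mathbf O$.

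The success probability changes by $o(1)$, and the overhead is polynomial. Theorem 1, applied at SNR $4m\,\mathsf{SNR}$, completes the proof. ∎

### 5.6 Proofs of the Corollaries

*Corollary 1.* Take $d=\lceil\sqrt k\rceil$, $\beta=d^{-a}$ and $q=d^{a+1}$, with the fixed integer $a$ so large that $m^2\beta^2\,\mathsf{SNR}\to0$. This is possible because $d\ge n^{\theta/2}$. Then $d\log q=O(\sqrt k\log k)=o(L)$. Both $m$ and $t'$ are bounded by a polynomial in $d$. By Assumption 1, the right side of (6) tends to zero. ∎

*Corollary 2.* Take $a=\kappa/4$, $d=\lceil k^{1/3}\rceil$, $M=\lceil\exp(d^\kappa)\rceil$, $q=M^2$ and $\beta=1/M$. Then $d\log q=O(k^{2/3})=o(L)$. Each of $n$, $m$, $t$ and $\mathsf{SNR}$ is at most $\exp(k^a)=M^{o(1)}$. Hence $m^2\beta^2\,\mathsf{SNR}\to0$ and $t'=M^{o(1)}$. By Assumption 2, the right side of (6) is at most $m/M+o(1)$, which tends to zero. ∎

*Corollary 3.* Suppose that for some fixed $c>0$, along a subsequence, $|\langle\hat{\mathbf X},\mathbf Z\rangle|\ge c\sqrt k$ with probability bounded away from zero. Let $C=\lceil4s_{\max}^2/c^2\rceil$, and let $\mathcal I$ index the $Ck$ entries of $\hat{\mathbf X}$ of largest magnitude.

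The other entries have magnitude at most $1/\sqrt{Ck}$, so they contribute at most $c\sqrt k/2$ to the inner product. The Cauchy–Schwarz inequality then gives $|\mathcal I\cap K|\ge k/C$.

Split $\mathcal I$ into $C$ sets of size $k$, and output one of them at random. With probability bounded away from zero, it contains at least $k/C^2$ elements of $K$. Since $k/n\to0$, this contradicts the two preceding proofs, both of which allow a polynomial overhead in running time. The claim follows because $\|\mathbf Z\|\ge\sqrt k$. ∎

### 5.7 Proof of Proposition 1

Condition on $\mathbf X=\mathbf x$. A support $K'$ with distortion greater than $\alpha$ misses at least $\max(\alpha k,1)$ elements of $K$.

For ML, a candidate $\mathbf x'$ with such a support satisfies $\|\mathbf x-\mathbf x'\|^2\ge2nv$. The probability that it fits at least as well as $\mathbf x$ is at most

$$\mathbb E\exp\big(-\|\mathbf A(\mathbf x-\mathbf x')\|^2/8\big)=\Big(1+\frac{\|\mathbf x-\mathbf x'\|^2}{4n}\Big)^{-m/2}\le(1+v/2)^{-m/2}.$$

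There are $|\mathcal S|^ke^L$ candidates, and (7) follows.

For GML, put $r=m-k$. The squared residual of the true support is $\chi_r^2$, which exceeds $2r$ with probability at most $2/r$.

For $K'$ as above, the vector $\mathbf A_{K\setminus K'}\mathbf x_{K\setminus K'}+\mathbf W$ is isotropic Gaussian and independent of $\mathbf A_{K'}$. The squared residual of $K'$ is therefore distributed as $(1+\|\mathbf x_{K\setminus K'}\|^2/n)\chi_r^2$, and the prefactor is at least $1+v$. The Chernoff bound $\mathbb P(\chi_r^2\le ur)\le(eu)^{r/2}$ and a union bound over $e^L$ supports give (8). ∎
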